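# Limits of Lazy Greedy MAP Inference for Determinantal Point Processes with Wishart and Incoherent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection is the usual approach to maximum a posteriori (MAP) inference for determinantal point processes (DPPs). The lazy and fast greedy algorithm of Hemmi et al. accelerates it by leaving kernel entries unread: to select $k$ of $n$ items, it reads between about $k^2/2$ and $nk$ entries. This paper asks how many entries *any* algorithm must read to find the same solution.

We first study the Wishart kernel of $n$ Gaussian vectors in dimension $d\le n$, with $\sqrt{d\log n}\ll k\ll d/\log^2 n$. With high probability, every algorithm that never errs reads $(1-o(1))nk$ entries of this kernel. If an algorithm may err with small probability on each input, the optimal number is $nk^2/d$ up to logarithmic factors. The upper bound comes from a new sampling algorithm that returns the exact greedy solution with probability $1-1/n$ on every input. For incoherent kernels with well-conditioned solutions and constant margins, and $\log^3n\le k\le n^{2/3}$, the optimal number with bounded error is $n\sqrt k$ up to logarithmic factors.

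## 1 Introduction

A determinantal point process (DPP) gives each subset $S$ of $n$ items a probability proportional to $\det L[S]$, where $L$ is a positive semi-definite kernel matrix. DPPs are a standard tool for choosing diverse subsets [12]. Finding the most probable subset of size $k$ is intractable, so one usually runs the greedy algorithm (Greedy) on $\log\det L[S]$.

FastGreedy of Chen et al. [4] implements Greedy with about $nk$ kernel entries. Hemmi et al. [11] combined it with the lazy updates of Minoux [14]. The running time of their LazyFastGreedy is governed by the number $U$ of off-diagonal entries it reads, which satisfies
$$k(k-1)/2\le U\le(k-1)(n-k/2).$$
In their experiments on Wishart kernels, laziness saved many entries for small $k$ and almost none for large $k$. Their analysis does not say whether a better rule for skipping entries would do better.

**Our main contribution** is to determine how far $U$ can be reduced on this benchmark. The answer depends on whether the algorithm may err. Items 1 and 2 below concern the Wishart kernel of $n$ Gaussian vectors in $\mathbb R^d$, where
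$$d\le n,\qquad \sqrt{d\log n}=o(k),\qquad k=o(d/\log^2n).\tag{1}$$

1. With high probability, every algorithm that is always correct reads $(1-o(1))nk$ entries (Theorem 3.1). Thus LazyFastGreedy is optimal among such algorithms, including the leading constant, but so is FastGreedy.
2. Every algorithm that is correct with probability $2/3$ on each input reads $\Omega(nk^2/(d\log n))$ entries in expectation (Theorem 3.3). Our SampledGreedy is correct with probability $1-1/n$ on each input and reads $O(nk^2\log^5n/d)$ entries in expectation (Corollary 4.3).
3. Consider kernels whose correlations are $O(\sqrt{\log n/k})$, whose greedy solutions are well conditioned, and whose unselected items lose by constant margins. For $\log^3n\le k\le n^{2/3}$, bounded-error algorithms need $\Omega(n\sqrt k/\log n)$ entries on this class, and SampledGreedy reads $O(n\sqrt k\log^3n)$ (Theorem 5.2).

The experiments in [11] use $d=n$. In that case, under (1), the zero-error optimum is the top of the range of $U$, while the bounded-error optimum is its bottom up to logarithmic factors.

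Our lower bounds concern algorithms that access $L$ through its entries. They allow unlimited computation, but do not cover direct access to the coordinates of the item vectors. All results are asymptotic, and we report no experiments.

### 1.1 Related work

The closest work is [11], whose synthetic benchmark comes from [8]. Hemmi, Iwata, and Oki [10] later gave numerically stable variants of LazyFastGreedy for chemical kinetics, again with best- and worst-case bounds. Han et al. [9] accelerated Greedy by approximating the marginal gains. We know of no earlier lower bound on the number of entries needed for the greedy solution of a Wishart kernel.

Kernel entries are a common cost measure in low-rank approximation [5, 15], regression, and clustering [7]. The lower bounds in [7, 15] use specially constructed inputs for those problems.

Satsangi et al. [16] used confidence bounds in greedy maximization, and Tiwari et al. [17] used them to reproduce a medoid algorithm with few distance evaluations. Our outer loop follows this pattern. The new difficulty is that a DPP gain is not an average, and a single unread entry can change it substantially.

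Estimating a bilinear form from sampled coordinates is the classical approach to the Forrelation problem [1, 3]. Our estimator adapts this idea. Section 5 relies on the Gaussian distinguishing bound of Aaronson and Ambainis [2].

## 2 Background

We write $\Lambda=\log n$, and $\|\cdot\|$ for the Euclidean and operator norms. Submatrices are denoted by $L[S,T]$ and $L[S]=L[S,S]$. Asymptotics are as $n\to\infty$.

**Greedy solutions.** An input is a positive semi-definite $L\in\mathbb R^{n\times n}$ with positive diagonal and rank at least $k$. The *gain* of an item $i\notin S$ is
$$g_i(S)=\frac{\det L[S\cup\{i\}]}{\det L[S]}=L_{i,i}-L[i,S]\,L[S]^{-1}L[S,i].$$
If $L$ is the Gram matrix of $\phi_1,\dots,\phi_n$, this is the squared distance from $\phi_i$ to the span of $\{\phi_j\}_{j\in S}$.

Starting from $S^{(0)}=\emptyset$, Greedy obtains $S^{(t+1)}$ by adding the item $j_{t+1}$ that maximizes $g_i(S^{(t)})$. Ties go to the smallest index. The *greedy solution* is $S^{(k)}$. We omit the rule in [11] that stops at a gain of at most $1$. Our algorithm can apply it unchanged, and scaling $L$ makes it irrelevant to our lower bounds.

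**Access model.** The diagonal of $L$ is given for free. The cost of an algorithm is the number of distinct off-diagonal entries it reads. An algorithm is *zero-error* if every execution on every input returns the greedy solution. It is *bounded-error* if it does so with probability at least $2/3$ on every input.

### 2.1 Lazy and fast greedy algorithm

LazyFastGreedy stores, for each item, its gain at the time of its last update. This is an upper bound on the current gain and is initially $L_{i,i}$. The algorithm takes the item with the largest bound and updates it by reading its missing entries against the selected items. It selects the item if the updated bound is still the largest. It is a zero-error algorithm of cost $U<nk$.

### 2.2 Wishart kernels

The *Wishart kernel* is the Gram matrix of independent vectors $\phi_1,\dots,\phi_n\sim\mathcal N(0,I_d)$. The selected items depend on all the vectors, and we handle this dependence as follows.

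**Observation 2.1.** Let $S_{-i}^{(t)}$ be the set that Greedy selects in $t$ steps when item $i$ is deleted. It does not depend on $\phi_i$, and it equals $S^{(t)}$ whenever $i\notin S^{(t)}$.

Let $q$ be the $k$th largest diagonal entry and $h=\sqrt{d/\Lambda}$. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Suppose $d\le n$ and $\Lambda^2\le k=o(d/\Lambda^2)$. For a sufficiently large constant $C$, the following hold with probability $1-O(1/n)$.*

- *(a) $|L_{i,i}-d|\le C\sqrt{d\Lambda}$ and $|L_{i,j}|\le C\sqrt{d\Lambda}$ for all $i\ne j$.*
- *(b) $\|L[T]/d-I\|\le C\sqrt{k\Lambda/d}$ whenever $|T|\le3k$.*
- *(c) $|g_i(S^{(t)})-(L_{i,i}-t)|\le C\sqrt{k\Lambda}$ for all $t<k$ and $i\notin S^{(t)}$.*
- *(d) Only $O(k)$ items satisfy $L_{i,i}\ge q-(C+1)h$.*

Condition (1) implies $k\gg\Lambda^3$, so the lemma applies under it. For $t<k$, some item with $L_{i,i}\ge q$ lies outside $S^{(t)}$. Hence (c) gives
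$$g_{j_{t+1}}(S^{(t)})\ge q-t-C\sqrt{k\Lambda}.\tag{2}$$

This already explains why laziness works for small $k$.

**Proposition 2.3.** *If $d\le n$ and $\Lambda^2\le k\le\sqrt{d/\Lambda}$, then $U=O(k^2)$ on the Wishart kernel with probability $1-O(1/n)$.*

*Proof.* An item is updated in step $t+1$ only if its stored bound, and hence $L_{i,i}$, is at least $g_{j_{t+1}}(S^{(t)})$. By (2) and $\sqrt{k\Lambda}\le k\le h$, this gain is at least $q-(C+1)h$. By (d), only $O(k)$ items are ever updated. ∎

## 3 Lower bounds for Wishart kernels

### 3.1 Zero-error algorithms

Under (1), the diagonal entries differ by $o(k)$, whereas every gain drops by about $k$ during the run. To rule out an item, an algorithm must therefore account for nearly all of its drop. We show that this takes nearly $k$ entries, even if they are chosen with hindsight.

**Theorem 3.1.** *Assume (1). With probability $1-o(1)$ over the Wishart kernel, every execution of every zero-error algorithm reads at least $(1-o(1))nk$ entries. This holds even if correctness is required only on Gram matrices of vectors in $\mathbb R^d$.*

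*Proof.* Fix a constant $\varepsilon\in(0,1/2)$ and let $S=S^{(k-1)}$. We first claim that, for some $c=c(\varepsilon)>0$, with probability $1-o(1)$,
$$\bigl|\{j\in S: L_{i,j}^2<cd\}\bigr|<\varepsilon k\quad\text{for all }i\notin S.\tag{3}$$

Condition on the vectors other than $\phi_i$, and suppose $L[S_{-i}^{(k-1)}]\succeq(d/2)I$, as (b) ensures. Any $s=\lceil\varepsilon k\rceil$ of the entries $L_{i,j}$ with $j\in S_{-i}^{(k-1)}$ form a Gaussian vector with density at most $(\pi d)^{-s/2}$. They all satisfy $L_{i,j}^2<cd$ with probability at most $(4c/\pi)^{s/2}$, which is at most $4^{-k}$ for small $c$. A union bound over $n$ items and $2^k$ subsets, together with Observation 2.1, proves (3).

Now assume (3) and Lemma 2.2, and fix an execution. For $i\notin S^{(k)}$, let $T$ be the set of $j\neq i$ such that $L_{i,j}$ is read. We show that
$$|T|>2k\quad\text{or}\quad|S\setminus T|<2\varepsilon k.\tag{4}$$

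Suppose that both alternatives fail. By (b) and (c),
$$\frac1d\sum_{j\in S}L_{i,j}^2\le(1+o(1))\,L[i,S]L[S]^{-1}L[S,i]\le(1+o(1))k.$$
By (3), the unread entries contribute at least $c\varepsilon k$ to the left side. Thus
$$\frac1d\sum_{j\in S\cap T}L_{i,j}^2\le(1-c\varepsilon+o(1))k.\tag{5}$$

Let $W=S\cup T$, so $|W|\le3k$. Define $y\in\mathbb R^W$ by $y_j=L_{i,j}$ on $T$ and $y_j=0$ on $S\setminus T$. Let $\psi$ be the vector in the span of $\{\phi_j\}_{j\in W}$ with $\langle\psi,\phi_j\rangle=y_j$ for all $j\in W$. By (a) and (b),
$$\|\psi\|^2=y^\top L[W]^{-1}y=O(k\Lambda)<L_{i,i}.$$
Since $|W|<d$, we can add a vector orthogonal to that span and obtain $\phi_i'\in\mathbb R^d$ with $\|\phi_i'\|^2=L_{i,i}$.

Replacing $\phi_i$ by $\phi_i'$ changes neither the diagonal nor any entry that was read. The same execution therefore occurs on the new input, and its output omits $i$.

By (a), (b), (5), and $\sqrt{d\Lambda}=o(k)$, the new gain of $i$ with respect to $S$ is at least $d-(1-c\varepsilon+o(1))k$. By (a) and (c), every other gain with respect to $S$ is at most $d-(1-o(1))k$. On the new input, Greedy therefore either selects $i$ within $k-1$ steps, or reaches $S$ and then selects $i$. This contradiction proves (4).

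Charge each read entry between an unselected item and $S$ to the unselected item. Split every other read entry equally between its two items. By (4), each unselected item is charged at least $(1-2\varepsilon)k-1$. The cost is thus at least $(n-k)((1-2\varepsilon)k-1)$. Since $k=o(n)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

Together with Proposition 2.3, this shows that $U$ moves from $O(k^2)$ to $(1-o(1))nk$ while $k$ grows by little more than a factor of $\log n$.

### 3.2 Bounded-error algorithms

The above modification depends on which entries were read, so it does not defeat a randomized algorithm. We instead plant a winner obliviously. The *advantage* of a test between two distributions is the difference between its acceptance probabilities.

**Lemma 3.2.** *Let $\mathcal D$ be a distribution of inputs, $J$ a set of items, and $m\ge0$ an integer. Suppose that each $i\in J$ has a distribution $\mathcal D_i$ with the following properties.*

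- *Under $\mathcal D_i$, the greedy solution contains $i$ with probability at least $19/20$.*
- *Every test that reads at most $m$ off-diagonal entries of row $i$, and any number of other entries, has advantage at most $1/10$ between $\mathcal D$ and $\mathcal D_i$.*

*Then any algorithm that is correct with probability $2/3$ on each input in the supports of the $\mathcal D_i$ has expected cost at least $(|J|/2-k)(m+1)/2$ under $\mathcal D$.*

*Proof.* We may assume that the output has at most $k$ items. Let $E_i$ be the event that the algorithm reads at most $m$ off-diagonal entries of row $i$ and omits $i$. Its probability is at most $1/3+1/20$ under $\mathcal D_i$, and hence less than $1/2$ under $\mathcal D$. Summing over $i\in J$, the expected number of rows with more than $m$ read entries is at least $|J|/2-k$. Each entry lies in two rows. ∎

**Theorem 3.3.** *Assume (1). Every bounded-error algorithm reads $\Omega(nk^2/(d\log n))$ entries in expectation on the Wishart kernel.*

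*Proof.* Let $\mathcal D$ be the Wishart distribution and $J=\{1,\dots,n\}$. Put $r=k-1$ and $\varepsilon=4C\sqrt{d\Lambda}/r=o(1)$.

Fix $i$. Let $F\subseteq\mathbb R^d$ be the span of the vectors of $S_{-i}^{(r)}$. Under $\mathcal D$, we have $\phi_i=X+Y$ for independent standard Gaussian vectors $X\in F$ and $Y\in F^\perp$. To obtain $\mathcal D_i$, give $X$ covariance $(1-\varepsilon)I$ instead and set
$$\phi_i=X+Y+\sqrt{\varepsilon r}\,e,$$
where $e$ is a new unit vector orthogonal to $\mathbb R^d$.

Under $\mathcal D_i$, with probability $1-o(1)$,
$$g_i(S_{-i}^{(r)})=\|Y\|^2+\varepsilon r\ge d-r+3C\sqrt{d\Lambda}.$$
The bounds (a) and (c) also hold for the instance without $i$. They show that all other gains with respect to this set are at most $d-r+2C\sqrt{d\Lambda}$. Hence $i$ belongs to the greedy solution with probability $1-o(1)$.

Let $m=\lfloor c/\varepsilon^2\rfloor$ for a small constant $c>0$, and note that $m=o(k)$. Give the test all vectors other than $\phi_i$. We strengthen each query in row $i$ so that it reveals one new coordinate of $X$ and one of $Y$, along adaptively chosen orthonormal vectors in $F$ and $F^\perp$. By Gram–Schmidt orthogonalization, such queries can simulate the original ones.

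Conditioned on $\|X\|$ and $\|Y\|$, which determine $L_{i,i}$, the vectors $X$ and $Y$ are independent and uniform on spheres. After some coordinates are revealed, the remaining components are again uniform on spheres. The joint law of $L_{i,i}$ and the answers therefore does not depend on the choice of orthonormal vectors.

It thus suffices to compare the two laws of $(X',Y',Z)$. Here $X'$ and $Y'$ consist of $m$ fixed coordinates of $X$ and $Y$, and $Z=L_{i,i}-\|X'\|^2-\|Y'\|^2$. These three variables are independent under both distributions, and $Y'$ has the same law under both.

The laws of $X'$ are $\mathcal N(0,I_m)$ and $\mathcal N(0,(1-\varepsilon)I_m)$. By Pinsker's inequality, their total variation distance is $O(\varepsilon\sqrt m)=O(\sqrt c)$.

The laws of $Z$ are those of $Z_1+Z_2$ and $Z_1+Z_2+\varepsilon(r-Z_1)$, for independent $Z_1\sim\chi^2_{r-m}$ and $Z_2\sim\chi^2_{d-r-m}$. The density of $Z_2$ is unimodal with maximum $O(d^{-1/2})$, so a shift by $s$ changes its law by $O(|s|/\sqrt d)$ in total variation. Conditioning on $Z_1$, the distance is
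$$O\!\left(\frac{\varepsilon\,\mathbb E|r-Z_1|}{\sqrt d}\right)=O\!\left(\frac{\varepsilon(m+\sqrt k)}{\sqrt d}\right)=O\!\left(\frac{k}{d\sqrt\Lambda}\right)+o(1)=o(1).$$

For small $c$, the advantage is at most $1/10$. Lemma 3.2 gives expected cost $\Omega(n/\varepsilon^2)=\Omega(nk^2/(d\Lambda))$. ∎

Both theorems use correctness on inputs other than the Wishart kernel. This is necessary: by (2), (c), and (d), a heuristic that trusts the distribution could discard all but $O(k)$ items on seeing the diagonal.

## 4 Sampled greedy algorithm

We now match Theorem 3.3 with an algorithm whose correctness needs no assumption on $L$.

Let $R^{(t)}$ be the correlation matrix of $S^{(t)}$, with entries $L_{j_s,j_{s'}}/\sqrt{L_{j_s,j_s}L_{j_{s'},j_{s'}}}$. For an item $i\notin S^{(t)}$, define $x^{(i,t)}\in\mathbb R^t$ by $x^{(i,t)}_s=L_{i,j_s}/\sqrt{L_{i,i}L_{j_s,j_s}}$. With $x=x^{(i,t)}$ and $R=R^{(t)}$,
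$$g_i(S^{(t)})=L_{i,i}\,(1-x^\top R^{-1}x).$$
The algorithm will know $R$, and each coordinate of $x$ costs one entry. We therefore need a lower confidence bound on a known quadratic form.

### 4.1 Confidence bounds from sampled entries

Fix a constant $\kappa\ge2$, on which the constants in this section may depend. The algorithm has parameters $\mu>0$ and $0<\nu\le\kappa$, which affect only its cost. Put $\theta=\mu^2k$.

Call $R$ *tame* if its eigenvalues lie in the open interval $(\max\{1-\nu,1/\kappa\},\,1+\nu)$. Write $A=R^{-1}$ and $N=A-I$. For tame $R$, the norms $\|R\|$ and $\|A\|$ are $O(1)$, and $\|N\|=O(\nu)$.

The *rates* are $1$ and the numbers $1/k,2/k,4/k,\dots$ below $1$. For each rate $p<1$, draw $\ell$ independent *samples* $\xi\in\{0,1\}^k$ with independent Bernoulli($p$) coordinates. Here $\ell$ is odd and is a sufficiently large multiple of $\Lambda$. The samples are drawn once and shared by all items and steps. With $m=pk$ and sufficiently large constants $C_1$ and then $C_2$, set
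$$\tau_p=\frac{C_1\mu\nu}{\sqrt p},\qquad \Delta_p=C_2\,\theta\left(\frac1{\sqrt m}+\frac{\nu\sqrt k}{m}+\frac{\nu^2k}{m^2}\right).$$

**Algorithm 1** Estimate$(R,x,p)$, for $x\in\mathbb R^t$

1. If $p=1$, read $x$ and return $x^\top Ax$. Otherwise, if $R$ is not tame, return $0$.
2. Read $x_s$ for every $s\le t$ in the support of some sample of rate $p$. If one of them has $|x_s|>\mu$, return $0$.
3. For each such sample $\xi$, compute $y=(\xi_sx_s/p)_{s\le t}$, $\;w=Ny$, and $Z=y^\top Ay-(1-p)\sum_sA_{s,s}y_s^2$.
4. Let $\hat Z$ be the median of the values $Z$, and $\hat w$ the coordinatewise median of the vectors $w$.
5. Read $x_s$ for every $s$ with $|\hat w_s|>2\tau_p$. If one of them has $|x_s|>\mu$, return $0$.
6. Return $\hat Z-\Delta_p$.

Line 5 makes the bound valid for every $x$. A large coordinate can escape the samples, and its cross terms can lower $x^\top Ax$. Line 5 inspects the positions where this effect could be significant.

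**Lemma 4.1.** *Fix a positive definite $R$, a vector $x$, and a rate $p<1$. With probability at least $1-n^{-5}$, the following hold.*

- *(i) The returned value is at most $x^\top Ax$.*
- *(ii) If $R$ is tame and $\|x\|_\infty\le\mu$, the returned value is at least $x^\top Ax-2\Delta_p$, and every $s$ read in Line 5 satisfies $|(Nx)_s|>\tau_p$.*

*Proof.* Returning $0$ always satisfies (i), so assume that $R$ is tame. Let $H=\{s:|x_s|>\mu\}$. If $|H|>1/p$, all samples miss $H$ with probability at most $\mathrm e^{-\ell}$, and otherwise Line 2 returns $0$. Thus assume $|H|\le1/p$.

Let $\bar x$ be $x$ with its coordinates in $H$ set to zero. We analyze the statistics computed from $\bar x$. They equal the actual ones unless Line 2 returns $0$.

Write $\xi_s/p=1+\zeta_s$. The $\zeta_s$ are independent and centered, with variance at most $1/p$. Expanding $Z$ gives
$$Z-\bar x^\top A\bar x=\sum_s\zeta_s\,\bar x_s\bigl(2(A\bar x)_s-A_{s,s}\bar x_s\bigr)+\sum_{s\ne s'}\zeta_s\zeta_{s'}\,N_{s,s'}\bar x_s\bar x_{s'}.$$
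Hence $Z$ has mean $\bar x^\top A\bar x$, and its variance is at most
$$\frac{9\|A\|^2\mu^4k}{p}+\frac{2\mu^4\|N\|_F^2}{p^2}=O\!\left(\theta^2\Bigl(\frac1m+\frac{\nu^2k}{m^2}\Bigr)\right).$$
Similarly, $w_s$ has mean $(N\bar x)_s$ and variance $O(\mu^2\nu^2/p)$.

By the inequalities of Chebyshev and Hoeffding, each median is within two standard deviations of its mean, except with probability $\mathrm e^{-\ell/8}$. Therefore, with probability at least $1-n^{-5}$,
$$|\hat Z-\bar x^\top A\bar x|\le\Delta_p/2,\qquad\|\hat w-N\bar x\|_\infty\le\tau_p.$$
This proves (ii), where $\bar x=x$.

For (i), suppose that Line 6 is reached. Each $s\in H$ then has $|\hat w_s|\le2\tau_p$. Since $\bar x_s=0$, we get $|(A\bar x)_s|=|(N\bar x)_s|\le3\tau_p$. The vector $z=x-\bar x$ is supported on $H$, so
$$x^\top Ax-\bar x^\top A\bar x\ge2z^\top A\bar x+\frac{\|z\|^2}{\|R\|}\ge-\|R\|\sum_{s\in H}(A\bar x)_s^2\ge-\frac{9\|R\|\tau_p^2}{p}.$$
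Since $\tau_p^2/p=C_1^2\theta\nu^2k/m^2$, the last expression is at least $-\Delta_p/2$. Thus $\hat Z-\Delta_p\le x^\top Ax$. ∎

### 4.2 Algorithm and analysis

Algorithm 2 raises the sampling rate of an item only when that item appears to be the best one. Entries are stored once read. An item is selected only at rate $1$, so $R^{(t)}$ is always known.

**Algorithm 2** SampledGreedy

1. Draw the samples, and set $p_i\gets1/k$ for all $i$.
2. For $t=0,\dots,k-1$:
   1. For all $i\notin S^{(t)}$, set $b_i\gets L_{i,i}\bigl(1-\text{Estimate}(R^{(t)},x^{(i,t)},p_i)\bigr)$.
   2. Take $i\notin S^{(t)}$ with the largest $b_i$, breaking ties by the smallest index.
   3. If $p_i<1$, set $p_i\gets\min\{1,2p_i\}$, recompute $b_i$, and go back to Line 2.2.
   4. Select $j_{t+1}\gets i$. (Abort if its gain is zero.)
3. Return $S^{(k)}$.

For an item $i$ outside the greedy solution, define its *margin* by
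$$\gamma_i=\min_{t<k}\frac{g_{j_{t+1}}(S^{(t)})-g_i(S^{(t)})}{L_{i,i}}.$$
Put $\rho_i=1+\theta/\gamma_i$ if $\gamma_i>0$ and $\|x^{(i,k-1)}\|_\infty\le\mu$. Otherwise put $\rho_i=\infty$.

**Theorem 4.2.** *On every input, SampledGreedy reads at most $nk$ entries and uses $O(nk^2\Lambda^2)$ further operations. With probability at least $1-1/n$, it returns the greedy solution and, if $R^{(k-1)}$ is tame, reads*
$$O\Bigl(k^2+\Lambda^2\sum_{i\notin S^{(k)}}\min\{k,\ \rho_i^2+\nu\sqrt k\,\rho_i\}\Bigr)$$
*entries.*

*Proof.* The true greedy sequence is determined by $L$. Apply Lemma 4.1 along this sequence to the at most $n^3$ triples $(i,t,p)$. By a Chernoff bound, we may also assume that the samples of each rate $p$ have total size $O(\Lambda pk)$. These events hold together with probability at least $1-1/n$.

*Correctness.* Suppose that the first $t$ selections are correct. By (i), every $b_i$ is an upper bound on $g_i(S^{(t)})$. The selected item has the largest bound, and its bound is exact, so it has the largest gain. Any other item with the same gain has the same bound and hence a larger index. The next selection is therefore correct.

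*Final rates.* Let $R^{(k-1)}$ be tame. Its principal submatrices $R^{(t)}$ are then tame as well. No item reads more than $k$ entries against the selected items, so it remains to treat $i\notin S^{(k)}$ with $\rho_i<\infty$.

If $i$ is taken in Line 2.2 at rate $p<1$, then (i) and (ii) give
$$g_{j_{t+1}}(S^{(t)})\le b_i\le g_i(S^{(t)})+2\Delta_pL_{i,i}.$$
Thus $\gamma_i\le2\Delta_p$. One of the three terms of $\Delta_p$ is then $\Omega(\gamma_i)$, and each case gives $pk=O(\rho_i^2+\nu\sqrt k\rho_i)$. The final rate of $i$ satisfies the same bound.

*Entries read at one rate.* It now suffices to show that $i$ reads $O(\Lambda^2pk)$ entries at each rate $p<1$ over all steps, since the rates grow geometrically. Line 2 of Estimate reads $O(\Lambda pk)$. For Line 5, we use the dyadic argument behind the Rademacher–Menshov inequality.

Let $R=R^{(k-1)}$, and let $\beta_t$ be $(R^{(t)})^{-1}x^{(i,t)}$ padded with zeros to length $k-1$. The vector $Nx$ at step $t$ consists of the first $t$ coordinates of $(I-R)\beta_t$.

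Under the inner product $u^\top Rv$, the vector $\beta_t$ is the orthogonal projection of $\beta_{k-1}$ onto the span of the first $t$ coordinate vectors. Increments over disjoint intervals are therefore orthogonal under this inner product. For disjoint intervals $(a,b]$, we obtain
$$\sum\|(I-R)(\beta_b-\beta_a)\|^2\le\nu^2\kappa\,\beta_{k-1}^\top R\beta_{k-1}\le\nu^2\kappa^2\mu^2k.$$
Each $(0,t]$ is a disjoint union of dyadic intervals, at most one from each of $O(\log k)$ levels. By the Cauchy–Schwarz inequality,
$$\sum_s\max_t\bigl((I-R)\beta_t\bigr)_s^2=O(\nu^2\mu^2k\log^2k).$$
By (ii), every $s$ ever read in Line 5 at rate $p$ contributes more than $\tau_p^2$ to this sum. There are thus $O(pk\log^2k)$ such coordinates.

*Operations.* In each step, $A$ is padded with zeros and receives a rank-one update, computed in $O(k^2)$ operations. Tameness is tested at the same cost by extending Cholesky factorizations of two shifted matrices. For each item and sample, $Ay$, $w$, and $Z$ can then be updated in $O(k)$ operations. A change of rate costs $O(\ell k^2)$ operations and occurs $O(\log k)$ times per item. With a priority queue for the $b_i$, the total is $O(nk^2\Lambda^2)$. ∎

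**Corollary 4.3.** *Assume (1), and set $\kappa=2$, $\mu=2C\sqrt{\Lambda/d}$, and $\nu=2C\sqrt{k\Lambda/d}$. On the Wishart kernel, SampledGreedy reads $O(nk^2\Lambda^5/d)$ entries in expectation.*

*Proof.* Failures of Lemma 2.2 or Theorem 4.2 add only $O(k)$ to the expectation. Otherwise, (a) and (b) show that all correlations are at most $\mu$ in absolute value and that $R^{(k-1)}$ is tame. By (d), the items with $L_{i,i}\ge q-h$ cost $O(k^2)$ in total.

For any other unselected item, (2), (c), and $\sqrt{k\Lambda}=o(h)$ give
$$\gamma_i\ge\frac{h-2C\sqrt{k\Lambda}}{L_{i,i}}=\Omega\!\left(\frac1{\sqrt{d\Lambda}}\right).$$
Since $\theta=O(k\Lambda/d)$, we have $\rho_i=O(k\Lambda^{3/2}/\sqrt d)$. Hence $\rho_i^2+\nu\sqrt k\rho_i=O(k^2\Lambda^3/d)$. Theorem 4.2 and $d\le n$ complete the proof. ∎

If each entry is computed as an inner product in $O(d)$ time, the expected running time in Corollary 4.3 is $O(nk^2\log^5n)$. By Theorem 3.1, LazyFastGreedy spends $\Theta(nkd)$ time on inner products for the same input.

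## 5 Lower bound for incoherent kernels

The term $\nu\sqrt k\rho_i$ in Theorem 4.2 remains large even when all margins are constant. We show that this $\sqrt k$ is unavoidable. We use the following version of a theorem of Aaronson and Ambainis [2], which allows unequal variances. Appendix A gives a short proof based on their martingale idea.

**Lemma 5.1.** *Let $Y$ be a centered Gaussian vector with at most $n$ coordinates, whose covariance differs from $I$ by at most $\eta$ in every entry. If $8m\eta\le1$, any test that adaptively reads $m$ coordinates has advantage $O(m\eta\sqrt\Lambda)$ between $Y$ and a standard Gaussian vector.*

For a sufficiently large constant $C_0$, let $\mathcal K$ be the class of inputs satisfying three conditions:

- $|L_{i,j}|\le C_0\sqrt{L_{i,i}L_{j,j}\Lambda/k}$ for all $i\ne j$;
- $\|R^{(k-1)}-I\|\le1/3$;
- $\gamma_i\ge1/40$ for all $i\notin S^{(k)}$.

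**Theorem 5.2.** *Let $\log^3n\le k\le n^{2/3}$. With suitable parameters, SampledGreedy reads $O(n\sqrt k\log^3n)$ entries in expectation on every input in $\mathcal K$. Any algorithm that is correct with probability $2/3$ on each input in $\mathcal K$ reads $\Omega(n\sqrt k/\log n)$ entries in expectation on some input in $\mathcal K$.*

*Proof.* For the upper bound, take $\mu=C_0\sqrt{\Lambda/k}$, $\nu=1/2$, and $\kappa=2$ in Theorem 4.2. Then $\rho_i=O(\Lambda)$, and $k^2\le n\sqrt k$.

*Construction.* Let $r$ be the largest power of two with $r\le k-1$. Let $H$ be an orthogonal Hadamard matrix of order $r/2$, and put
$$M=\begin{pmatrix}O&H\\H^\top&O\end{pmatrix},\qquad R=I+M/3,\qquad A=R^{-1}.$$
The matrix $M$ has zero diagonal, entries of absolute value at most $\sqrt{2/r}$, and eigenvalues $\pm1$ with equal multiplicity. Hence $\operatorname{tr}A=9r/8$ and $\operatorname{tr}AM=-3r/8$. Let $u_1,\dots,u_r$ be unit vectors with Gram matrix $R$. There are three kinds of items.

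- The $k-1$ *anchors* have squared norm $3$. The first $r$ are $\sqrt3u_1,\dots,\sqrt3u_r$, and the others are orthogonal to every other item.
- The *default item* has squared norm $17/32$ and is orthogonal to every other item.
- Each of the $n-k$ *candidates* is specified by some $x_i\in\mathbb R^r$ with $x_i^\top Ax_i\le1$. Its vector is $\sum_s(Ax_i)_su_s+\sqrt{1-x_i^\top Ax_i}\,e_i$, where $e_i$ is a unit vector orthogonal to all the other vectors used.

A candidate has $L_{i,i}=1$. Its entries with the first $r$ anchors are $\sqrt3(x_i)_s$, and its entry with another candidate $j$ is $x_i^\top Ax_j$.

An unselected anchor has gain at least $2$ with respect to any set of anchors, while all other gains are at most $1$. Greedy therefore selects the anchors first. Afterwards, candidate $i$ has gain $1-x_i^\top Ax_i$.

*Distributions.* Define
$$\Sigma_\lambda=\frac1{2r}\Bigl(\frac{10}9I+\lambda M\Bigr),\qquad\text{so that}\qquad\operatorname{tr}A\Sigma_\lambda=\frac58-\frac{3\lambda}{16}.$$
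Under $\mathcal D$, the $x_i$ are independent with law $\mathcal N(0,\Sigma_{2/3})$. Under $\mathcal D_i$, the single vector $x_i$ has law $\mathcal N(0,\Sigma_1)$ instead.

Each $x_j^\top Ax_j$ is a sum of two scaled $\chi^2_{r/2}$ variables. With probability $1-o(1)$, all candidate gains are thus $1/2+o(1)$, except that the planted candidate has gain $9/16+o(1)$. In particular, the candidate vectors are well defined. The last selection is then the default item under $\mathcal D$ and item $i$ under $\mathcal D_i$, with margins at least $1/32-o(1)$.

Gaussian tail bounds show that all $(x_j)_s$, and all $x_j^\top Ax_{j'}$ with $j\ne j'$, are $O(\sqrt{\Lambda/k})$ in absolute value with probability $1-o(1)$. Hence both distributions produce an input in $\mathcal K$ with probability $1-o(1)$.

*Indistinguishability.* Fix $i$ and reveal all $x_j$ with $j\ne i$. Each nonzero off-diagonal entry of row $i$ is a known multiple of $\langle x_i,v\rangle$, where $v$ is a coordinate vector or one of the vectors $Ax_j/\|Ax_j\|$.

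Since $\Sigma_{2/3}=R^2/(2r)$, the latter vectors are independent and uniform on the unit sphere. Recall that $M$ is orthogonal with zero diagonal. With probability $1-o(1)$, for some $\eta=O(\sqrt{\Lambda/k})$, the at most $n$ vectors $v$ therefore satisfy
$$|\langle v,v'\rangle|\le\eta\quad(v\ne v'),\qquad|\langle v,Mv'\rangle|\le\eta\quad(\text{all }v,v').$$
For a uniform vector $v=v'$, the second bound follows from $\chi^2$ concentration in the two eigenspaces of $M$.

The variables $\sqrt{9r/5}\,\langle x_i,v\rangle$ have covariances $\langle v,v'\rangle+0.9\lambda\langle v,Mv'\rangle$. For both values of $\lambda$, their covariance matrix is within $2\eta$ of $I$ in every entry.

Take $m=\lfloor c\sqrt k/\Lambda\rfloor$ for a small constant $c>0$. Applying Lemma 5.1 to both distributions bounds the advantage between them by $1/20+o(1)$. Conditioning them on $\mathcal K$ changes this by $o(1)$. Lemma 3.2, with $J$ the set of candidates, gives the lower bound. ∎

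On the inputs from $\mathcal D$, LazyFastGreedy updates every candidate in its last step and reads at least $(n-k)(k-1)$ entries. On $\mathcal K$, its worst-case cost can thus be improved by a factor of $\sqrt k$ and no more, up to logarithmic factors.

## Appendix A Proofs of the Gaussian lemmas

### A.1 Proof of Lemma 2.2

We use two standard bounds.

- For $u>0$, we have $\Pr[|\chi_t^2-t|>2\sqrt{tu}+2u]\le2\mathrm e^{-u}$ [13].
- For $s\le d$, all singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt d$, except with probability $2\mathrm e^{-u^2/2}$ [6].

Part (a) follows from the first bound and the fact that $L_{i,j}\sim\mathcal N(0,\|\phi_j\|^2)$ given $\phi_j$. Part (b) follows from the second bound, with $u$ a large multiple of $\sqrt{k\Lambda}$, and a union bound over the sets $T$.

For (c), the variable $L_{i,i}-g_i(S_{-i}^{(t)})$ is the squared norm of the projection of $\phi_i$ onto an independent $t$-dimensional subspace. It therefore has law $\chi^2_t$. Apply the first bound to all pairs $(i,t)$ and use Observation 2.1.

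For (d), let $\psi$ and $G$ be the density and upper tail function of $\chi^2_d$. Choose $a$ with $G(a)=2k/n$. By a Chernoff bound, $q\ge a$ except with probability $\mathrm e^{-\Omega(k)}$. Let $h'=(C+1)h$ and $b=d+C\sqrt{d\Lambda}$, so that $G(b)\le n^{-2}$ and $a\le b$. For $0<u\le b+h'$,
$$(\log\psi)'(u)=\frac{d-2-u}{2u}\ge-O\bigl(\sqrt{\Lambda/d}\bigr)=-O(1/h).$$
Hence $\psi(u-h')=O(\psi(u))$ in this range, and
$$G(a-h')=\int_a^{b+h'}\psi(u-h')\,\mathrm du+G(b)=O(k/n).$$
By another Chernoff bound, only $O(k)$ diagonal entries are at least $a-h'$, except with probability $\mathrm e^{-\Omega(k)}$. Since $k\ge\Lambda^2$, all failure probabilities are $O(1/n)$. ∎

### A.2 Proof of Lemma 5.1

We may assume that the test is deterministic and reads $m\ge1$ distinct coordinates $u_1,\dots,u_m$, with answers $y_1,\dots,y_m$. For unread coordinates $u$ and $v$, let $a_s(u)$ and $c_s(u,v)$ be the conditional mean and covariance under the law of $Y$, given the first $s$ answers. Gaussian conditioning gives
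$$c_s(u,v)=c_{s-1}(u,v)-b_s(u)\,c_{s-1}(u_s,v),$$
$$a_s(u)=a_{s-1}(u)+b_s(u)\bigl(y_s-a_{s-1}(u_s)\bigr),$$
where $b_s(u)=c_{s-1}(u,u_s)/c_{s-1}(u_s,u_s)$. Set $b_s(u)=0$ if $u\in\{u_1,\dots,u_s\}$.

By induction on $s$, the conditional covariance is within $\eta+8s\eta^2\le2\eta$ of $I$ in every entry, and $|b_s(u)|\le4\eta$. Note that $b_s(u)$ is determined before $y_s$ is seen.

Now run the test on a standard Gaussian vector, and let
$$D=\max_{u,s}\Bigl|\sum_{s'\le s}b_{s'}(u)\,y_{s'}\Bigr|.$$
Each sum is a martingale with conditionally Gaussian increments of variance at most $16\eta^2$. It is therefore sub-Gaussian with variance proxy $16m\eta^2$. There are at most $n^2$ sums, so $\mathbb ED^2=O(m\eta^2\Lambda)$.

Let $a^*$ be the largest $|a_s(u)|$. The recursion gives $a^*\le D+4m\eta a^*$, and hence $a^*\le2D$. By the chain rule, the Kullback–Leibler divergence between the two laws of the answers is
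$$\mathbb E\sum_{s=1}^m\mathrm{KL}\Bigl(\mathcal N(0,1)\,\Big\|\,\mathcal N\bigl(a_{s-1}(u_s),c_{s-1}(u_s,u_s)\bigr)\Bigr)=O\bigl(m(\mathbb ED^2+\eta^2)\bigr)=O(m^2\eta^2\Lambda).$$
Pinsker's inequality completes the proof. ∎
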